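\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{How Should SGD Consume Data of Every Quality?\\
Exact Joint Schedules and Sharp Risk for Arbitrary Noise Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

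\begin{document}
\maketitle

\begin{abstract}
Training data come in many grades, but the optimal joint schedule of data quality and batch size has been derived only for two fixed noise levels, asymptotically, away from a critical exponent, and for a proxy of the risk. We remove these restrictions in power-law regression with source exponent $s$ and capacity exponent $\beta$. We solve the joint scheduling problem exactly, for every bounded quality profile, every budget and every $s>0$. At $s=1-1/\beta$, which Zhu et al.\ left open, two noise levels produce five phase patterns, selected by one scalar equation. For discrete SGD with variances in a fixed positive range, our schedule attains the optimal risk including its leading constant, up to a factor $1+O(1/B)$ at criticality, where $B$ is the minimum batch size. Finally, we determine the optimal risk of SGD for an arbitrary list of per-sample variances, with constants independent of the list. This reveals a second threshold. Once learning rates are tuned, the order of the data is worth at most a constant factor when $s\le 3-1/\beta$, and can be worth a polynomial factor for every larger $s$.
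\end{abstract}

\section{Introduction}
\label{sec:intro}

A language-model corpus ranges from raw web text, through several grades of filtered text, to a small amount of expert material. How much the better grades help depends on the optimizer's schedule: \citet{luo2026} and \citet{wen2026} find that the benefit of a data curriculum can shrink or reverse when the learning rate decays. This leads to the question we study: \textbf{given data of arbitrarily many qualities, what is the best way for stochastic gradient descent (SGD) to consume them, and what risk does it reach?}

For a single noise level, the functional scaling law (FSL) of \citet{li2025} turns scheduling into a variational problem. \citet{li2026}, \citet{wang2026fast} and \citet{bordelon2026} derived optimal learning-rate and batch-size schedules, and \citet{wang2026spectra} obtained optimal rates for joint schedules with random features. For two data sources, \citet{song2015} showed on strongly convex problems that the best order depends on the learning rate, and \citet{wen2026} optimized the mixture of two feature distributions under a prescribed learning rate.

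The closest result is Theorem~4.3 of \citet{zhu2026}. It minimizes a quality-aware FSL jointly over the horizon, the batch size and the placement of data with two fixed variances, as the budget tends to infinity. In the \emph{noise-limited} regime $s>1-1/\beta$, the batch size is proportional to the variance and placement is immaterial. In the \emph{signal-limited} regime $s<1-1/\beta$, the optimum has three phases and the clean data come last. Those authors leave the critical exponent (their Remark~D.2) and continuous quality spectra open. There is also a gap between the objective and the risk. The FSL describes a diffusion model of SGD up to constant factors, and with fixed variances quality placement gains at most a constant factor. Optimality for the FSL therefore does not by itself show that SGD gains anything.

We make four contributions.
\begin{enumerate}[nosep]
\item We solve the joint problem exactly for every bounded quality profile, finite budget and exponent (Theorem~\ref{thm:joint}).
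\item We give the full two-level phase diagram and the optimal value at the critical exponent (Theorem~\ref{thm:critical}).
\item We prove that the rounded solution has the optimal leading constant for discrete SGD, up to a factor $1+O(1/B)$ at criticality (Theorem~\ref{thm:sharp}).
\item We find the optimal risk of discrete SGD, up to constants, for every list of variances, including zero variances and unbounded ratios (Theorem~\ref{thm:rate}). We also identify the exponents at which data order can matter by more than a constant (Theorem~\ref{thm:order}).
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the covariance $H$ and the target $\theta^\star$ below. In particular, they do not depend on the sample size, the variances or the schedule. In limit statements, $O(\cdot)$, $\Theta(\cdot)$, $\Omega(\cdot)$ and $o(\cdot)$ may depend on every parameter held fixed, and $f\sim g$ means $f/g\to1$.

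\subsection{Feature-space linear regression}

Features are Gaussian, $\phi\sim N(0,H)$ with $H=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ and $\lambda_1\ge\lambda_2\ge\cdots$. The target is $\langle\phi,\theta^\star\rangle$.

\begin{assumption}[Power-law capacity and source conditions]
\label{ass:power}
For some $\beta>1$ and $s>0$, we have $\lambda_j\asymp j^{-\beta}$ and $\lambda_j|\theta_j^\star|^2\asymp j^{-1-s\beta}$.
\end{assumption}

This assumption is in force throughout. We write
\[
\gamma:=2-\frac1\beta\in(1,2),\qquad s_\crit:=\gamma-1,\qquad
S(t):=(1+t)^{-s},\qquad K(t):=(1+t)^{-\gamma}.
\]

\subsection{General data-quality model}

There are $n$ independent samples $(\phi_i,y_i)$ with $y_i=\langle\phi_i,\theta^\star\rangle+\epsilon_i$. The noise $\epsilon_i$ is centered, independent of $\phi_i$, and has known variance $\sigma_i^2$. We index the samples from cleanest to noisiest:
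\[
0\le\sigma_1^2\le\sigma_2^2\le\dots\le\sigma_n^2<\infty .
\]

\subsection{One-pass SGD}

Fix a maximum learning rate $\eta>0$ and an integer minimum batch size $B\ge1$. A \emph{discrete schedule} is a deterministic sequence of disjoint batches $I_1,\dots,I_N\subset\{1,\dots,n\}$ of sizes $B_k\ge B$, together with learning rates $\eta_k\in[0,\eta]$. Samples may be left unused, and $N=0$ is allowed. Starting from $\theta_0=0$,
\[
\theta_k=\theta_{k-1}-\frac{\eta_k}{B_k}\sum_{i\in I_k}\bigl(\langle\phi_i,\theta_{k-1}\rangle-y_i\bigr)\phi_i .
\]
Let $t_k:=\eta_1+\dots+\eta_k$ and $T:=t_N$, and let $\bar\sigma_k^2$ be the mean variance in $I_k$. The excess risk and its optimal value are
\[
\cR:=\tfrac12\E\|\theta_N-\theta^\star\|_H^2,\qquad
\cR^\star:=\inf_{\text{discrete schedules}}\cR .
\]
Every statement about SGD assumes $\eta\le\eta_0$, where $\eta_0\le\min\{1/2,1/(2\lambda_1)\}$ is a sufficiently small positive constant depending only on $H$ and $\theta^\star$.

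\section{Quality-Aware Functional Scaling Law}
\label{sec:fsl}

\subsection{A law that is uniform in the noise levels}

\begin{lemma}[Discrete quality-aware FSL]
\label{lem:fsl}
Every discrete schedule satisfies
\[
\cR\asymp S(T)
+\underbrace{\sum_{k}\frac{\eta_k^2}{B_k}K(T-t_k)\,\bar\sigma_k^2}_{\cN:\ \text{label noise}}
+\underbrace{\sum_{k}\frac{\eta_k^2}{B_k}K(T-t_k)\,S(t_k)}_{\cM:\ \text{sampling noise}} .
\]
\end{lemma}
Appendix~\ref{app:fsl} contains the proof.

\begin{remark}[Relation to prior work]
The form of this law, including $\cM$, and the convolution argument behind it are due to \citet{li2025}. Time-varying variance was introduced by \citet{zhu2026}, who absorb $\cM$ into $\cN$ because their variances are fixed and positive. We include a proof because we need constants that do not depend on the variances.
\end{remark}

\subsection{Variational formulation}

A \emph{quality profile} with budget $D>0$ is a nondecreasing function $v:[0,D]\to[0,\infty)$. Here $v(x)$ is the variance of the data of rank $x$, and $n$ samples correspond to $D=\eta n$. We index time by the \emph{age} $u=T-t$, so $u=0$ is the end of training. At age $u$ a schedule chooses, measurably, a batch size $b(u)$ and a probability measure $p_u$ on $[0,D]$ describing the content of the batch. With $\sigma_\eff^2(u):=\int v\dd p_u$, the joint problem is
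\begin{equation}
\label{eq:problem}
\boxed{
\begin{aligned}
\min_{T>0,\,b,\,p}\quad & J:=T^{-s}+\eta\int_0^TK(u)\frac{\sigma_\eff^2(u)}{b(u)}\dd u\\
\text{s.t.}\quad & b(u)\ge B,\qquad
\int_0^Tb(u)\,p_u(A)\dd u\le|A|\quad\text{for all Borel }A\subset[0,D].
\end{aligned}}
\end{equation}
Let $J^\star$ be its value. The \emph{two-level profile} equals $\sigma_\good^2$ on $[0,\rho D]$ and $\sigma_\bad^2$ on $(\rho D,D]$, where $\rho\in(0,1)$ and $r:=\sigma_\good^2/\sigma_\bad^2\in(0,1)$. For this profile, \eqref{eq:problem} is the problem of \citet{zhu2026} with the added option of discarding data. The optimum below discards nothing, so it also solves their problem.

\section{Optimal Data Schedule}
\label{sec:optimal}

\subsection{Main theory}

The solution is described by two functions of the age: the rank $X(u)$ of the data being consumed, and the desired batch size per unit of variance, $z(u)$.

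\begin{theorem}[Exact optimal joint schedule]
\label{thm:joint}
Let $s,\eta,B,D>0$ and $\beta>1$, and let $v$ be any quality profile. There is exactly one triple $(T^\star,X,z)$, with $X$ and $z>0$ Lipschitz on $[0,T^\star]$, that satisfies almost everywhere
\begin{equation}
\label{eq:ode}
X'=b^\star:=\max\{B,\;v(X)z\},\qquad
\frac{z'}{z}=\frac{K'}{K}\Bigl(1-\frac{v(X)z}{2b^\star}\Bigr),
\end{equation}
with boundary conditions
\begin{equation}
\label{eq:bc}
X(0)=0,\qquad X(T^\star)=D,\qquad z(T^\star)=\frac{2\eta}{s}(T^\star)^{s+1}K(T^\star).
\end{equation}
\begin{enumerate}[label=(\roman*),nosep]
\item The schedule with horizon $T^\star$, batch size $b^\star$ and $p_u=\delta_{X(u)}$ is a global minimizer of \eqref{eq:problem}.
\item Every minimizer $(T,b,p)$ has $T=T^\star$, and for almost every $u$ and $p_u$-almost every $x$,
\[
\frac{v(x)}{b(u)}=\nu(u):=\min\Bigl\{\frac{v(X(u))}{B},\,\frac1{z(u)}\Bigr\}.
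\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:joint}, replaces the two Lagrange multipliers of \citet{zhu2026} by a price for each rank. It checks the prices by the single-crossing argument familiar from screening theory \citep{mirrlees1971} and one-dimensional optimal transport.

The system can be integrated in closed form on each quality level. Define two continuous, strictly decreasing functions on $(0,\infty)$:
\[
\xi(w):=\begin{cases}(2/w-1)^{1/\gamma},&w\le1,\\ w^{-2/\gamma},&w\ge1,\end{cases}
\qquad
m(w):=\begin{cases}\xi(w)+2\beta-1,&w\le1,\\ 2\beta\,w^{-1/(2\beta-1)},&w\ge1.\end{cases}
\]

\begin{corollary}[Finitely many levels]
\label{cor:levels}
Suppose $v$ takes finitely many values, all positive. While the level $\sigma^2$ is consumed, the quantity $\ell:=(1+u)/\xi(\sigma^2z(u)/B)$ is constant, and
\[
b^\star(u)=B\max\Bigl\{1,\Bigl(\frac{1+u}{\ell}\Bigr)^{-\gamma/2}\Bigr\}.
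\]
When training passes to a level whose variance is $r<1$ times the current one, the batch size changes from $b$ to $\max\{B,rb\}$.
\end{corollary}

\subsection{The critical regime}

For two levels, Corollary~\ref{cor:levels} allows four phases. In training order they are (1)~low-quality flat, (2)~low-quality ramp-up, (3)~high-quality flat and (4)~high-quality ramp-up. Let $\ell_\good,\ell_\bad$ be the constants of the corollary, and let $u_\sw$ be the age at which the quality switches.

\begin{theorem}[Critical joint schedule]
\label{thm:critical}
Let $s=1-1/\beta$, take the two-level profile, and put $\omega:=2\eta\sigma_\bad^2/(sB)$. The equation
\begin{equation}
\label{eq:critical}
\Psi_\omega(w):=\frac{\xi(rw)}{\xi(w)}\cdot\frac{m(\omega)-m(w)}{m(rw)}=\frac{1-\rho}{\rho}
\end{equation}
has a unique root $w_\star>\omega$. Set $L_\good:=\rho/m(rw_\star)$ and $L_\bad:=(1-\rho)/(m(\omega)-m(w_\star))$. As $D\to\infty$ with the other parameters fixed,
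\begin{gather*}
\frac BD\,\bigl(\ell_\good,\ \ell_\bad,\ u_\sw,\ T^\star\bigr)\longrightarrow
\bigl(L_\good,\ L_\bad,\ L_\bad\,\xi(w_\star),\ L_\bad\,\xi(\omega)\bigr),\\
J^\star\sim\frac\omega2\Bigl(\rho rL_\good^{-\gamma}+(1-\rho)L_\bad^{-\gamma}\Bigr)\Bigl(\frac BD\Bigr)^{s}.
\end{gather*}
The phases that occupy a positive limiting fraction of training are exactly the following:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $w_\star\le1$ & $1<w_\star<1/r$ & $w_\star\ge1/r$\\
\midrule
$\omega<1$ & $1,3,4$ & $1,2,3,4$ & $1,2,4$\\
$\omega\ge1$ & impossible & $2,3,4$ & $2,4$\\
\bottomrule
\end{tabular}
\end{center}
All five patterns occur for suitable parameters.
\end{theorem}

The corollary and the theorem are proved in Appendix~\ref{app:critical}.

\subsection{Interpreting the joint optimum}

\paragraph{One rule for every regime.}
The data are consumed from noisiest to cleanest, with a batch size proportional to the current variance and clipped at $B$. The factor $z$ grows like $\sqrt K$ while the batch size is above the floor, and faster while it is on the floor. By part~(ii) of Theorem~\ref{thm:joint}, optimal batches do not mix variances, and all optimal schedules inject noise at the same rate $\nu$, which is nonincreasing along training. Any freedom of placement must preserve this rate.

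\paragraph{One cycle per level.}
With many levels, the Drop-Stable-Rampup shape of \citet{zhu2026} repeats on each level, although parts of a cycle may be empty. At criticality with $1<w_\star<1/r$, the optimum ramps up on the noisy data, returns to the floor, stays there, and ramps up again. This pattern occurs in neither of their two regimes.

\section{From the Scaling Law to SGD}
\label{sec:sgd}

\subsection{The optimal leading constant}

To discuss leading constants we need the power laws to have them.

\begin{assumption}[Regular power laws]
\label{ass:regular}
For some $c_S,c_K>0$, as $t\to\infty$,
\[
\tfrac12\sum_j\lambda_j|\theta_j^\star|^2e^{-2\lambda_jt}\sim c_St^{-s},\qquad
\tfrac12\sum_j\lambda_j^2e^{-2\lambda_jt}\sim c_Kt^{-\gamma}.
\]
\end{assumption}

For example, equality in Assumption~\ref{ass:power} gives $c_S=\Gamma(s)/(2^{s+1}\beta)$ and $c_K=\Gamma(\gamma)/(2^{\gamma+1}\beta)$.

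Apply Theorem~\ref{thm:joint} with $D=\eta n$ and $v(x)=(c_K/c_S)\,\sigma^2_{\max\{1,\lceil x/\eta\rceil\}}$. The \emph{rounded schedule} takes $\lfloor T^\star/\eta\rfloor$ steps at the constant learning rate $\eta$, and its $k$th batch from the end is
\[
\{i:\ X((k-1)\eta)<\eta i\le X(k\eta)\}.
\]
These batches have size at least $B$ because $X'\ge B$. Let $\cR_{\rm rd}$ be the risk of this schedule.

\begin{theorem}[Sharp optimality for SGD]
\label{thm:sharp}
Let Assumption~\ref{ass:regular} hold. Fix $\eta$, $B$ and a compact interval in $(0,\infty)$. Along any sequence of variance lists in that interval, as $n\to\infty$,
\[
1-o(1)\le\frac{\cR^\star}{c_SJ^\star}\le\frac{\cR_{\rm rd}}{c_SJ^\star}\le1+o(1)+\frac CB\,\mathbf 1\{s=s_\crit\},
\]
where $C$ depends only on $H$ and $\theta^\star$. Moreover,
\[
\cR^\star\sim
\begin{cases}
c_S(1+s\beta)\left(\dfrac{4\beta c_K}{s\,c_S\sum_i\sigma_i^{-2}}\right)^{\frac{s\beta}{1+s\beta}}, & s>s_\crit,\\[10pt]
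c_S\,(\eta n/B)^{-s}, & s<s_\crit.
\end{cases}
\]
\end{theorem}

See Appendix~\ref{app:sharp} for the proof. The competing schedules in $\cR^\star$ may vary the learning rate as well as the batches.

\subsection{The optimal risk for every list of variances}

We now drop all restrictions on the variances and use only Assumption~\ref{ass:power}. For $0<t\le\eta n/B$ define
\[
V(t):=\min\Bigl\{\sum_{i=1}^nh_i^2\,(\sigma_i^2+t^{-s}):\ 0\le h_i\le\frac\eta B,\ \sum_{i=1}^nh_i=t\Bigr\}.
\]
The minimum is attained by inverse-variance weights with a cap, $h_i=\min\{\eta/B,\ c/(\sigma_i^2+t^{-s})\}$ for a suitable $c$.

\begin{theorem}[Optimal risk, uniformly in the data]
\label{thm:rate}
The following hold for all $n,B\ge1$, all $\eta\le\eta_0$ and all $\sigma_1^2,\dots,\sigma_n^2\ge0$.

\medskip\noindent
\textbf{(I) If $s\le3-1/\beta$,} then $\cR^\star\asymp(1+\tau)^{-s}$, where $\tau>0$ is the unique root of
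\begin{equation}
\label{eq:tau}
\sum_{i=1}^n\frac1{B\tau/\eta+\sigma_i^2\,\tau^{s+1/\beta}}=1 .
\end{equation}

\noindent
\textbf{(II) If $s>3-1/\beta$,} then, with $L$ ranging over the integers such that $1\le2^L\le\eta n/B$,
\[
\cR^\star\asymp\min\Bigl\{1,\ \min_{L}\Bigl[2^{-sL}+2^{-\gamma L}\sum_{j=0}^LV(2^j)\Bigr]\Bigr\}.
\]
In both cases the upper bound is attained with batches of size exactly $B$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. Equation~\eqref{eq:tau} gives each sample its own regime. Sample $i$ is limited by its noise if $\sigma_i^2>(B/\eta)\tau^{s_\crit-s}$, and by the step-size cap otherwise. Here are three consequences, with $\eta$ and $B$ fixed.

\paragraph{A fixed quality spectrum can change the exponent.}
Let $s_\crit<s\le3-1/\beta$ and $\sigma_i^2=(i/n)^k$ with $k>1$. The sum in \eqref{eq:tau} is $\Theta(n\tau^{-1-(s-s_\crit)/k})$ near its root, so
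\[
\cR^\star=\Theta\bigl(n^{-sk/(k+s-s_\crit)}\bigr).
\]
This is polynomially smaller than the two-level rate $n^{-s\beta/(1+s\beta)}$, although the mean variance is of constant order.

\paragraph{How much clean data is enough.}
In the same range of $s$, add $n^a$ samples of variance $n^{-c}$ to $n$ samples of variance one, where $a,c>0$. With $\alpha:=\beta/(1+s\beta)$ we get $\tau=\Theta(n^{\max\{\alpha,\min\{a,(a+c)\alpha\}\}})$. The clean set improves the exponent if and only if $a>\alpha$ and $a+c>1$.

\paragraph{The threshold is sharp.}
For noiseless data, $V(t)=t^{2-s}/n$ and $\cR^\star=\Theta(n^{-\min\{s,\,3-1/\beta\}})$. Hence the formula in~(I) fails for every $s>3-1/\beta$. In that range the term $\cM$ cannot be left out of the scaling law.

\subsection{The value of a curriculum}

Fix a collection of disjoint batches. For an order $\pi$ of these batches, let $\cR_\pi^\star$ be the least risk over all learning rates in $[0,\eta]$. Write $\downarrow$ for the noisiest-first order and $\uparrow$ for the cleanest-first order.

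\begin{theorem}[When order matters]
\label{thm:order}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item If $s\le3-1/\beta$, then $\cR_\pi^\star\asymp\cR_{\pi'}^\star$ for any two orders $\pi,\pi'$.
\item For every $s>0$, if the batches have equal size, then $\cR_\downarrow^\star\lesssim\cR_\pi^\star$ for every order $\pi$.
\item Let $s>3-1/\beta$ and $B=1$, and fix $\eta$. For $n_0$ noiseless samples and $n_0^2$ samples of variance one, used as singleton batches,
\[
\cR_\uparrow^\star/\cR_\downarrow^\star=\Omega\Bigl(n_0^{\min\{s-3+1/\beta,\ 1-2/s\}}\Bigr)\qquad(n_0\to\infty),
\]
and the exponent is positive.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:order} proves this. The reason for~(iii) is that early in training the sampling noise is of constant order, so clean labels are no better than noisy ones. For very smooth targets this early noise can dominate the final risk. It then pays to spend the abundant noisy data on a slow warm-up and to keep the clean data for later.

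\section{Conclusion}

A two-variable differential system gives the optimal joint schedule for any bounded quality profile, and it is explicit on each quality level. It settles the critical case and, for comparable variances away from criticality, gives the optimal leading constant of SGD itself. When the variances span many orders of magnitude, matching the step size to the quality changes the scaling exponent. The order of the data can change the exponent only for $s>3-1/\beta$.

\section*{Limitations}

\paragraph{Model.}
We assume Gaussian features, a well-specified linear target and known variances. Schedules are deterministic, with learning rates at most $\eta_0$. The lower bounds concern this class and not arbitrary estimators. We report no experiments.

\paragraph{Remaining constants.}
At $s=s_\crit$ the variational problem is solved exactly, but the optimal SGD risk is identified only within a factor $1+O(1/B)$. Theorem~\ref{thm:rate} holds up to constants, and its upper bounds vary the learning rate.

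\begin{thebibliography}{99}
\bibitem[Bordelon and Mori(2026)]{bordelon2026}
B.~Bordelon and F.~Mori. 2026. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.

\bibitem[Bordelon and Pehlevan(2022)]{bordelon2022}
B.~Bordelon and C.~Pehlevan. 2022. Learning curves for SGD on structured features. In \emph{ICLR}.

\bibitem[Li et~al.(2025)]{li2025}
B.~Li, F.~Chen, Z.~Huang, L.~Wang, and L.~Wu. 2025. Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. arXiv:2509.19189.

\bibitem[Li et~al.(2026)]{li2026}
B.~Li, Z.~Wang, F.~Chen, S.~Zhao, R.~Zheng, and L.~Wu. 2026. Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. In \emph{COLT}. arXiv:2602.06797.

\bibitem[Luo et~al.(2026)]{luo2026}
K.~Luo, Z.~Sun, H.~Wen, X.~Shi, J.~Cui, C.~Dang, K.~Lyu, and W.~Chen. 2026. How learning rate decay wastes your best data in curriculum-based LLM pretraining. In \emph{ICLR}. arXiv:2511.18903.

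\bibitem[Mirrlees(1971)]{mirrlees1971}
J.~A. Mirrlees. 1971. An exploration in the theory of optimum income taxation. \emph{Review of Economic Studies}, 38(2):175--208.

\bibitem[Song et~al.(2015)]{song2015}
S.~Song, K.~Chaudhuri, and A.~D. Sarwate. 2015. Learning from data with heterogeneous noise using SGD. In \emph{AISTATS}. arXiv:1412.5617.

\bibitem[J.~Wang et~al.(2026)]{wang2026fast}
J.~Wang, B.~Li, Z.~Zhou, M.~Wang, Y.~Sun, J.~Zhang, X.~Cai, and L.~Wu. 2026. Fast catch-up, late switching: Optimal batch size scheduling via functional scaling laws. In \emph{ICLR}. arXiv:2602.14208.

\bibitem[Y.~Wang et~al.(2026)]{wang2026spectra}
Y.~Wang, F.~Liu, and Y.~Chen. 2026. From spectra to joint schedules in LLM pre-training: $3+3(+2)$ scaling-law regimes. arXiv:2609.40148.

\bibitem[Wen et~al.(2026)]{wen2026}
H.~Wen, K.~Luo, T.~Yan, W.~Chen, and K.~Lyu. 2026. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348.

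\bibitem[Zhu et~al.(2026)]{zhu2026}
Z.~Zhu, X.~Wang, S.~Wu, J.~Fu, and X.~Liu. 2026. How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:fsl}}
\label{app:fsl}

Let $\Pi_{k,j}:=\prod_{l=k+1}^N(1-\eta_l\lambda_j)^2$ and $\underline B:=\min_kB_k$, and define
\[
\cR_0:=\frac12\sum_j\lambda_j|\theta_j^\star|^2\Pi_{0,j}
+\frac12\sum_k\frac{\eta_k^2\bar\sigma_k^2}{B_k}\sum_j\lambda_j^2\Pi_{k,j}.
\]
We prove the following estimates, which imply the lemma:
\begin{equation}
\label{eq:refined}
\cR_0\asymp S(T)+\cN,\qquad
\cM\lesssim\cR-\cR_0\lesssim\cM+\cN/\underline B .
\end{equation}

\begin{proof}
Put $f_{k,j}:=\lambda_j\E(\theta_{k,j}-\theta_j^\star)^2$ and $F_k:=\sum_jf_{k,j}$. Wick's formula gives the standard second-moment recursion \citep[cf.][]{bordelon2022}
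\[
f_{k,j}=(1-\eta_k\lambda_j)^2f_{k-1,j}+\frac{\eta_k^2\lambda_j^2}{B_k}\bigl(\bar\sigma_k^2+F_{k-1}+f_{k-1,j}\bigr).
\]
For $0\le x\le1/2$ we have $e^{-4x}\le(1-x)^2\le e^{-2x}$. Comparison with integrals gives $\sum_j\lambda_j|\theta_j^\star|^2e^{-2\lambda_jt}\asymp S(t)$ and $\sum_j\lambda_j^2e^{-2\lambda_jt}\asymp K(t)$ for $t\ge0$. This proves the estimate for $\cR_0$.

Let $\cN_k,\cM_k$ be the values of $\cN,\cM$ for the schedule stopped at step $k$, and let
\[
Z_k:=\sum_{l\le k}\frac{\eta_l^2}{B_l}K(t_k-t_l)F_{l-1}.
\]
Unrolling the recursion and using $0\le f_{l,j}\le F_l$, we obtain
\[
F_k\asymp S(t_k)+\cN_k+Z_k,\qquad \cR-\cR_0\asymp Z_N .
\]
In particular $Z_N\gtrsim\cM$.

For the upper bound, note that $S$ and $K$ change by a bounded factor over one step. Since $K$ is integrable and $K(t/2)\lesssim K(t)$,
\[
\sum_{l=i+1}^k\eta_lK(t_k-t_l)K(t_{l-1}-t_i)\lesssim\int_{t_i}^{t_k}K(t_k-t)K(t-t_i)\dd t\lesssim K(t_k-t_i).
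\]
Insert the upper bound for $F_{l-1}$ into $Z_k$ and exchange the sums. This yields
\[
Z_k\le C\cM_k+C(\eta/\underline B)(\cN_k+Z_k).
\]
For $C\eta_0\le1/2$ the term in $Z_k$ can be absorbed on the left, which proves \eqref{eq:refined}.
\end{proof}

\section{Proof of Theorem~\ref{thm:joint}}
\label{app:joint}

\paragraph{Step 1: the system has a solution.}
Take the rank $x\in[0,D]$ as the independent variable. For $\zeta_0>0$ consider
\[
U'=\frac1{\max\{B,v\zeta\}},\qquad
(\log\zeta)'=-\frac{\gamma\,U'}{1+U}\Bigl(1-\frac12\min\Bigl\{1,\frac{v\zeta}B\Bigr\}\Bigr),\qquad
U(0)=0,\quad\zeta(0)=\zeta_0 .
\]
The right-hand sides are bounded, measurable in $x$, and uniformly Lipschitz in $(U,\log\zeta)$ on $\{U\ge0\}$. So there is a unique absolutely continuous solution, and it depends continuously on $\zeta_0$. It satisfies $0<U(D)\le D/B$ and $\zeta_0K(U)\le\zeta\le\zeta_0$.

Consider the continuous function
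\[
\zeta_0\longmapsto\zeta(D)-\frac{2\eta}sU(D)^{s+1}K(U(D)).
\]
For small $\zeta_0$ we have $U(D)=D/B$ and the function is negative. For large $\zeta_0$ it is positive. Choose a zero. As $v\zeta$ is bounded, $U$ is bi-Lipschitz. Then $T^\star:=U(D)$, $X:=U^{-1}$ and $z:=\zeta\circ X$ satisfy \eqref{eq:ode} and \eqref{eq:bc}.

\paragraph{Step 2: a price for time.}
Take any solution of \eqref{eq:ode} and \eqref{eq:bc}, and let $U=X^{-1}$. On $[0,T^\star]$ we have $\nu=v(X)/b^\star$. For $u>T^\star$ set $z(u):=z(T^\star)\sqrt{K(u)/K(T^\star)}$ and $\nu(u):=1/z(u)$. Define $\varphi:=2K/z$ on $[0,\infty)$. Then, with the derivative taken almost everywhere,
\begin{equation}
\label{eq:phi}
\varphi'=K'\nu,\qquad K\nu\le\frac\varphi2,\qquad
\frac{\varphi}{\sqrt K}\ \text{is nondecreasing},\qquad
\eta\,(T^\star)^{s+1}\varphi(T^\star)=s .
\end{equation}
The first identity restates the equation for $z$, and the second is $\nu\le1/z$. Together they give $\varphi'/\varphi\ge K'/(2K)$, which is the third. The fourth is \eqref{eq:bc}. Note also that $z$ is decreasing and $\nu$ is nondecreasing.

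\paragraph{Step 3: a price for each rank.}
For $x\in[0,D]$ and $u\ge0$ let
\[
G(x,u):=\max_{0\le h\le1/B}\bigl\{\varphi(u)h-v(x)K(u)h^2\bigr\}.
\]
The unique maximizer is $h(x,u)=1/\max\{B,v(x)z(u)\}$. The maximum is a $C^1$ function of $(\varphi,K)\in(0,\infty)^2$ with gradient $(h,-v(x)h^2)$. Hence $G(x,\cdot)$ is locally Lipschitz, and almost everywhere
\begin{equation}
\label{eq:crossing}
\partial_uG(x,u)=|K'(u)|\,h(x,u)\,\bigl(v(x)h(x,u)-\nu(u)\bigr).
\end{equation}
The quantity $v(x)h(x,u)=\min\{v(x)/B,1/z(u)\}$ is nondecreasing in $x$. For $u\le T^\star$ it equals $\nu(u)$ at $x=X(u)$, and for $u>T^\star$ it is at most $\nu(u)$. So \eqref{eq:crossing} is nonnegative for $u<U(x)$ and nonpositive for $u>U(x)$. Therefore
\[
G(x,u)\le a(x):=G(x,U(x))\qquad\text{for all }u\ge0,
\]
and $a$ is bounded and nonnegative. It follows that, for all $x$, $u$ and $b\ge B$,
\begin{equation}
\label{eq:certificate}
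\frac{v(x)K(u)}b+a(x)\,b\ \ge\ \varphi(u),
\end{equation}
with equality if and only if $1/b=h(x,u)$ and $G(x,u)=a(x)$.

\paragraph{Step 4: global optimality.}
Let $(T,b,p)$ be feasible. Integrate \eqref{eq:certificate} against $p_u(\mathrm dx)\dd u$, and use $a\ge0$ and the data constraint. This gives
\[
J\ \ge\ \cL(T):=T^{-s}+\eta\int_0^T\varphi\dd u-\eta\int_0^Da\dd x .
\]
The schedule in~(i) meets the data constraint with equality, since $X'=b^\star$, and it attains equality in \eqref{eq:certificate}. So its value is $\cL(T^\star)$.

Next, $\cL'(T)=T^{-s-1}(\eta T^{s+1}\varphi(T)-s)$. The function $T^{s+1}\sqrt{K(T)}$ is strictly increasing because $\gamma<2$. By \eqref{eq:phi}, $\cL'$ is therefore negative before $T^\star$ and positive after it. This proves~(i), and shows that $J^\star=\min\cL$ and that every minimizer has $T=T^\star$.

\paragraph{Step 5: all minimizers, and uniqueness.}
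A minimizer attains equality in \eqref{eq:certificate} for almost every $u$ and $p_u$-almost every $x$. Take such a pair, with $u\in(0,T^\star)$ a continuity point of the monotone function $\nu$. Then $v(x)/b(u)=v(x)h(x,u)$. If $u=U(x)$, this equals $\nu(u)$. Otherwise $G(x,u)=a(x)$ forces \eqref{eq:crossing} to vanish almost everywhere between $u$ and $U(x)$, and continuity at $u$ again gives $v(x)h(x,u)=\nu(u)$. This proves~(ii).

By (i) and (ii), two solutions of the system share $T^\star$ and, almost everywhere, $\nu$. By \eqref{eq:phi} they share $\varphi$, and hence $z$. Finally $U$ solves $U'=1/\max\{B,v(x)z(U)\}$ with $U(0)=0$. The right-hand side is Lipschitz in $U$, so they also share $X$. \qed

\section{Proofs of Corollary~\ref{cor:levels} and Theorem~\ref{thm:critical}}
\label{app:critical}

\begin{proof}[Proof of Corollary~\ref{cor:levels}]
On the level $\sigma^2$ put $w:=\sigma^2z/B$. By \eqref{eq:ode} and the definition of $\xi$,
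\begin{equation}
\label{eq:logxi}
\frac{\mathrm d\log w}{\mathrm d\log(1+u)}=-\gamma\Bigl(1-\frac{\min\{w,1\}}2\Bigr),\qquad
\frac{\mathrm d\log\xi}{\mathrm d\log w}=-\frac1\gamma\Bigl(1-\frac{\min\{w,1\}}2\Bigr)^{-1}.
\end{equation}
So $\xi(w)/(1+u)$ is constant. The formula for $b^\star=B\max\{1,w\}$ follows, because $w\ge1$ exactly when $\xi(w)\le1$, and then $w=\xi(w)^{-\gamma/2}$. At a change of level $z$ is continuous, so $w$ is multiplied by $r$. Finally $\max\{1,rw\}=\max\{1,r\max\{1,w\}\}$.
\end{proof}

The next lemma is used here and in Appendix~\ref{app:sharp}. Write $W:=\eta\int_0^{T^\star}K\nu\dd u$, so that $J^\star=(T^\star)^{-s}+W$. For two levels, the values of $J^\star$ in (a) and (c) are those found by \citet{zhu2026}.

\begin{lemma}[Large budgets]
\label{lem:large}
Fix $\eta$, $B$ and $0<v_-\le v_+$. Let $D\to\infty$ along profiles with values in $[v_-,v_+]$.
\begin{enumerate}[label=(\alph*),nosep]
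\item $J^\star\to0$ and $T^\star\to\infty$. If $s<s_\crit$, then $J^\star\sim(D/B)^{-s}$ and $W=o(J^\star)$.
\item $\sup K\nu\le\varphi(0)/2=o(J^\star)$.
\item If $s>s_\crit$, then $\inf b^\star\to\infty$ and
$J^\star\sim(1+s\beta)\bigl(4\beta\eta/(sP)\bigr)^{s\beta/(1+s\beta)}$, where $P:=\int_0^D\mathrm dx/v(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For small fixed $\varepsilon>0$ take $\ell=\varepsilon D/B$, $T=(1-2\beta\varepsilon)D/B$, uniform $p_u$, and $b=B\max\{1,((1+u)/\ell)^{-\gamma/2}\}$. This uses at most $B(T+2\beta\ell)=D$ data, and its noise term is $O(\ell^{1-\gamma})$. Hence
\[
(D/B)^{-s}\le(T^\star)^{-s}\le J^\star\le(1-2\beta\varepsilon)^{-s}(D/B)^{-s}+O\bigl((\varepsilon D)^{-s_\crit}\bigr),
\]
which gives all the claims.

(b) The inequality follows from \eqref{eq:phi}, as $\varphi$ is nonincreasing. Also $\varphi\ge\varphi(0)\sqrt K$, so
\[
J^\star\ge\eta\int_0^{T^\star}\min\bigl\{v_-K/B,\ \varphi(0)\sqrt K/2\bigr\}\dd u .
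\]
By (a), this forces $\varphi(0)\to0$. Thus $\liminf J^\star/\varphi(0)\ge\frac\eta2\int_0^M\sqrt K\dd u$ for every fixed $M$. The integral diverges as $M\to\infty$.

(c) Since $s+1>\gamma$, \eqref{eq:bc} gives $b^\star\ge v_-z(T^\star)\to\infty$. So for large $D$ the floor is inactive, and $z=z(0)\sqrt K$ with $z(0)\sim(2\eta/s)(T^\star)^{s+1/(2\beta)}$. Using $\int_0^T\sqrt K\dd u\sim2\beta T^{1/(2\beta)}$, we get
\[
P=\int_0^{T^\star}z\dd u\sim\frac{4\beta\eta}s(T^\star)^{s+1/\beta},\qquad
W=\eta\int_0^{T^\star}\frac Kz\dd u\sim s\beta\,(T^\star)^{-s}.\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:critical}.

\paragraph{Step 1: the scalar equation.}
By \eqref{eq:logxi}, $\log\xi$ is concave in $\log w$, so $\xi(rw)/\xi(w)$ is nondecreasing in $w$. The function $m$ decreases strictly to $0$. Hence $\Psi_\omega$ increases strictly from $0$ to $\infty$ on $[\omega,\infty)$. So $w_\star$ exists and is unique, and it takes every value in $(\omega,\infty)$ as $\rho$ ranges over $(0,1)$.

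\paragraph{Step 2: exact equations at a finite budget.}
Let $w_D$ and $\omega_D<w_D$ be the values of $\sigma_\bad^2z/B$ at the ages $u_\sw$ and $T^\star$. Since $s+1=\gamma$, \eqref{eq:bc} and Lemma~\ref{lem:large}(a) give $\omega_D=\omega\,(T^\star/(1+T^\star))^\gamma\to\omega$. By Corollary~\ref{cor:levels},
\begin{equation}
\label{eq:ages}
1+T^\star=\ell_\bad\,\xi(\omega_D),\qquad 1+u_\sw=\ell_\bad\,\xi(w_D)=\ell_\good\,\xi(rw_D).
\end{equation}
Let $M(y):=\int_0^y\max\{1,t^{-\gamma/2}\}\dd t$, so that $m=M\circ\xi$. Integrating $b^\star$ over each level gives
\begin{equation}
\label{eq:budgets}
\frac{(1-\rho)D}B=\ell_\bad\bigl(m(\omega_D)-m(w_D)\bigr),\qquad
\frac{\rho D}B=\ell_\good\,m(rw_D)-\ell_\good M(1/\ell_\good).
\end{equation}

\paragraph{Step 3: the limit and the phases.}
By \eqref{eq:ages} and $T^\star\le D/B$, we have $\ell_\good\le\ell_\bad=O(D)$. Hence
\[
\ell_\good M(1/\ell_\good)\le1+2\beta\,\ell_\good^{\gamma/2}=o(D).
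\]
Equations \eqref{eq:ages} and \eqref{eq:budgets} now give $\Psi_{\omega_D}(w_D)\to(1-\rho)/\rho$. The functions $\Psi_{\omega_D}$ are strictly increasing on $[\omega_D,\infty)$ and converge pointwise to $\Psi_\omega$, so $w_D\to w_\star$. The four limits follow from \eqref{eq:budgets} and \eqref{eq:ages}.

On each level the ramp-up is the part where $1+u<\ell$. In units of $D/B$, the limiting age intervals of the noisy and clean levels are $L_\bad\cdot[\xi(w_\star),\xi(\omega)]$ and $L_\good\cdot[0,\xi(rw_\star)]$. Thus phase~1 has positive length exactly when $\omega<1$, phase~2 exactly when $w_\star>1$, phase~3 exactly when $rw_\star<1$, and phase~4 always. This is the table. By Step~1 all five patterns occur.

\paragraph{Step 4: the value.}
Equality in \eqref{eq:certificate} gives $\eta\int_0^{T^\star}\varphi\dd u=W+\eta\int_0^Da\dd x$. By \eqref{eq:phi}, $(1+u)\varphi'=-\gamma K\nu$. Integrating by parts,
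\[
\gamma W=\eta\varphi(0)-\eta(1+T^\star)\varphi(T^\star)+W+\eta\int_0^Da\dd x .
\]
Since $\gamma-1=s$ and $\eta T^\star\varphi(T^\star)=s(T^\star)^{-s}$, this reads
\[
sJ^\star=\eta\int_0^Da\dd x+\eta\bigl(\varphi(0)-\varphi(T^\star)\bigr).
\]
The last term is $o(J^\star)$ by Lemma~\ref{lem:large}(b). On a level $\sigma^2$, substituting $\varphi=2\sigma^2K/(Bw)$ and $h=1/(B\max\{1,w\})$ into $G$ gives
\[
a=\sigma^2K\,\xi(w)^\gamma/B^2=\sigma^2\ell^{-\gamma}/B^2 .
\]
Integrating over the two levels and inserting the limits of $\ell_\good$ and $\ell_\bad$ gives the stated value. \qed

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\paragraph{Step 1: lower bound for every schedule.}
By \eqref{eq:refined}, $\cR\ge\cR_0$. For each $\varepsilon'>0$, the inequality $\Pi_{k,j}\ge e^{-2(1+\varepsilon')\lambda_j(T-t_k)}$ holds for all $j$ outside a finite set that does not depend on the schedule. Finitely many modes do not affect the asymptotics in Assumption~\ref{ass:regular}. So for each $\varepsilon>0$ there is an $M$, independent of the schedule, such that
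\begin{align*}
\tfrac12\sum_j\lambda_j|\theta_j^\star|^2\Pi_{0,j}&\ge(1-\varepsilon)c_ST^{-s}&&\text{if }T\ge M,\\
\tfrac12\sum_j\lambda_j^2\Pi_{k,j}&\ge(1-\varepsilon)c_KK(u)&&\text{if }u\ge\max\{M,\,T-t_k\}.
\end{align*}
If $T<M$, then $\cR\gtrsim S(M)$, so $\cR\ge c_SJ^\star$ for large $n$.

Suppose $T\ge M$, and drop the steps with $\eta_k=0$. On the ages $(T-t_k,T-t_{k-1}]$ put $b:=\eta B_k/\eta_k\ge B$, and let $p_u$ be uniform on $\bigcup_{i\in I_k}((i-1)\eta,i\eta]$. This schedule is feasible for \eqref{eq:problem}, and the two bounds above give
\[
\frac{\cR}{(1-\varepsilon)c_S}\ \ge\ T^{-s}+\eta\int_M^TK\frac{\sigma_\eff^2}b\dd u\ \ge\ \cL(T)-\eta M\varphi(0).
\]
The second inequality is \eqref{eq:certificate} integrated over $u\in[M,T]$. Now $\cL(T)\ge J^\star$, and $\varphi(0)=o(J^\star)$ by Lemma~\ref{lem:large}(b). As $\varepsilon$ is arbitrary, the lower bound follows.

\paragraph{Step 2: one batch of the rounded schedule.}
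Number the batches from the end, and let $A_k:=[(k-1)\eta,k\eta]$. Since $\int_{A_k}b^\star\dd u\le\eta(B_k+1)$, Cauchy--Schwarz gives $\int_{A_k}\mathrm du/b^\star\ge\eta/(B_k+1)$. Put $q_k:=v(X(k\eta))/v(X((k-1)\eta))\ge1$. By monotonicity of $v$,
\begin{equation}
\label{eq:onebatch}
c_K\frac{\eta^2\bar\sigma_k^2}{B_k}\le c_S\,q_k\Bigl(1+\frac1{B_k}\Bigr)\eta\int_{A_k}\nu\dd u .
\end{equation}
The product of all the $q_k$ is at most $v_+/v_-$, and the variances are bounded below. By \eqref{eq:onebatch} and Lemma~\ref{lem:large}(b), any single batch therefore contributes $O(\varphi(0))=o(J^\star)$ to each of $\cR_0$, $\cN$ and $\cM$. So any bounded number of batches can be ignored.

\paragraph{Step 3: summing over batches.}
Fix $\varepsilon>0$. All but a bounded number of batches satisfy the following three conditions:
\begin{itemize}[nosep]
\item $q_k\le1+\varepsilon$;
\item $\frac12\sum_j\lambda_j^2e^{-2\lambda_j(k-1)\eta}\le(1+\varepsilon)c_KK(u)$ for all $u\in A_k$;
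\item the value of $S$ at the training time of the batch is at most $\varepsilon\bar\sigma_k^2$.
\end{itemize}
The first sum in $\cR_0$ is at most $(1+o(1))c_S(T^\star)^{-s}$, because $T^\star\to\infty$. Sum \eqref{eq:onebatch} over these batches with the kernel weights, and then let $\varepsilon\to0$. We get
\[
\cR_0\le c_SJ^\star+c_SW/\underline B+o(J^\star),\qquad \cN\lesssim W+o(J^\star),\qquad \cM=o(J^\star).
\]
By \eqref{eq:refined},
\[
\cR_{\rm rd}\le c_S\bigl(J^\star+CW/\underline B\bigr)+o(J^\star).
\]
In all cases $W/\underline B\le J^\star/B$. If $s<s_\crit$, then $W=o(J^\star)$. If $s>s_\crit$, then $\underline B\ge\inf b^\star-1\to\infty$. This proves the upper bound. The explicit formulas follow from Lemma~\ref{lem:large}(a) and~(c), with $P=\eta(c_S/c_K)\sum_i\sigma_i^{-2}$. \qed

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

Define two reduced costs of a discrete schedule:
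\[
\cC_0:=S(T)+K(T)\sum_k\frac{\eta_k^2}{B_k}\bar\sigma_k^2,\qquad
\cC:=\cC_0+K(T)\sum_k\frac{\eta_k^2}{B_k}S(t_k).
\]

\begin{lemma}[Cooldown and warm-up]
\label{lem:reduce}
Fix the batches and their order, and take infima over the learning rates. Then $\inf\cR\asymp\inf\cC$. If $s\le\gamma+1$, then also $\inf\cR\asymp\inf\cC_0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:fsl} gives $\cR\gtrsim\cC\ge\cC_0$. For the converse bounds, start from any learning rates. If $T<1$, then $\cC_0\gtrsim1$, and zero learning rates have risk $\lesssim1$. So assume $T\ge1$.

\emph{Cooldown.} We apply the power decay of \citet{li2026} and \citet{bordelon2026} as a change of time. Let $y_k:=1-t_k/T$ and $\tilde t_k:=T(1-y_k^{2\beta})/(2\beta)$. The new rates $\tilde\eta_k:=\tilde t_k-\tilde t_{k-1}$ and the new horizon $\tilde T$ satisfy
\[
\tilde t_k\ge\frac{t_k}{2\beta},\qquad
\tilde\eta_k\le\eta_k\,y_{k-1}^{2\beta-1},\qquad
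K(\tilde T-\tilde t_k)\lesssim K(\tilde T-\tilde t_{k-1})\lesssim T^{-\gamma}y_{k-1}^{-2\beta\gamma}.
\]
Since $\beta\gamma=2\beta-1$, we get $\tilde\eta_k^2K(\tilde T-\tilde t_k)\lesssim\eta_k^2K(T)$. By Lemma~\ref{lem:fsl}, the new schedule has risk $\lesssim\cC$.

\emph{Warm-up.} Let $s\le\gamma+1$. Put $\alpha:=(1+\gamma)/2\in(1,\gamma)$, $A:=8/(\alpha-1)$ and $f(t):=\min\{1,A(1+t)^\alpha/T\}$. Starting again from the original rates, define recursively $\tilde\eta_k:=\eta_kf(\tilde t_{k-1})$. Then
\[
T=\sum_k\frac{\tilde\eta_k}{f(\tilde t_{k-1})}\le\tilde T+\frac{4T}A\int_0^\infty(1+t)^{-\alpha}\dd t=\tilde T+\frac T2,
\]
so $T/2\le\tilde T\le T$. Moreover,
\[
\sum_k\frac{\tilde\eta_k^2}{B_k}S(\tilde t_k)\le\int_0^TfS\dd t
\le\frac AT(1+T)^{\gamma+1-s}\int_0^\infty(1+t)^{\alpha-\gamma-1}\dd t\lesssim T^{\gamma-s}.
\]
Hence the cost $\cC$ of the new schedule is $\lesssim$ the cost $\cC_0$ of the original one.
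\end{proof}

Write $h:=\eta/B$. Given a schedule, assign the weight $h_i:=\eta_k/B_k$ to each $i\in I_k$ and the weight $0$ to unused samples. Then $0\le h_i\le h$, $\sum_ih_i=T$, and $\sum_k\eta_k^2\bar\sigma_k^2/B_k=\sum_ih_i^2\sigma_i^2$. By Lemma~\ref{lem:reduce}, it suffices to estimate $\inf\cC_0$ for part~(I) and $\inf\cC$ for part~(II).

\paragraph{Step 1: part (I).}
Let $d_i:=\tau/h+\sigma_i^2\tau^{s+1/\beta}$, so that $\sum_i1/d_i=1$. By Cauchy--Schwarz,
\[
T^2\le\sum_ih_i^2d_i\le\tau T+\tau^{s+1/\beta}\sum_ih_i^2\sigma_i^2 .
\]
If $T\ge\max\{1,2\tau\}$, this gives $\cC_0\gtrsim T^{1/\beta}\tau^{-s-1/\beta}\ge\tau^{-s}$. Otherwise $\cC_0\ge S(T)\gtrsim(1+\tau)^{-s}$. This proves the lower bound.

For the upper bound, the empty schedule suffices if $\tau<1$. If $\tau\ge1$, take $I_k=\{B(k-1)+1,\dots,Bk\}$ and $\eta_k=B\tau/d_{Bk}\le\eta$ for $1\le k\le n/B$. Since $d_i$ is nondecreasing,
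\[
1\ge B\sum_k\frac1{d_{Bk}}\ge\sum_{i\ge B}\frac1{d_i}\ge1-\frac\eta\tau\ge\frac12 .
\]
So $\tau/2\le T\le\tau$. Also $\sum_k\eta_k^2\bar\sigma_k^2/B\le T\tau^{1-s-1/\beta}\le\tau^{\gamma-s}$. Hence $\cC_0\lesssim\tau^{-s}$.

\paragraph{Step 2: the lower bound in part (II).}
If $T<2$, then $\cC\gtrsim1$. Otherwise choose $L\ge0$ with $2^{L+1}\le T<2^{L+2}$, and note that $T\le hn$.

For $0\le j\le L$, consider the steps whose interval $(t_{k-1},t_k]$ meets $(2^j,2^{j+1}]$. Their samples have total weight at least $2^j$, and these steps satisfy $S(t_k)\gtrsim2^{-js}$. Scaling the weights down to total $2^j$ shows that these steps contribute $\gtrsim V(2^j)$ to $\sum_k(\eta_k^2/B_k)(\bar\sigma_k^2+S(t_k))$. Each step is counted for at most two values of $j$. Therefore
\[
\cC\gtrsim2^{-sL}+2^{-\gamma L}\sum_{j=0}^LV(2^j).
\]

\paragraph{Step 3: each time scale has enough data.}
For the upper bound, the empty schedule has $\cC=1$, so fix an admissible $L$. Each $V(2^j)$ may use all the samples. We must share them among the $L+1$ scales while losing only a constant factor.

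Since $s>2$, we may put $\varepsilon:=\min\{1,(s-2)/2\}>0$ and $\bar V_j:=\max_{0\le l\le L}2^{-\varepsilon|j-l|}V(2^l)$. Then
\[
\bar V_j\ge V(2^j)>0,\qquad 2^{-\varepsilon}\le\bar V_{j+1}/\bar V_j\le2^{\varepsilon},\qquad\sum_{j=0}^L\bar V_j\lesssim\sum_{j=0}^LV(2^j).
\]
For a variance $y\ge0$ define, with $1/0=\infty$,
\[
g_j^-(y):=\min\{h2^{-j},\ \bar V_j4^{-j}/y\},\qquad
g_j^+:=\bar V_j2^{(s-2)j},\qquad
g_j(y):=\min\{g_j^-(y),\,g_j^+\}.
\]
By the choice of $\varepsilon$,
\begin{equation}
\label{eq:geometric}
g_{j+1}^-(y)\le2^{-\varepsilon}g_j^-(y),\qquad g_{j-1}^+\le2^{-\varepsilon}g_j^+ .
\end{equation}
If $(h_i)$ attains $V(2^j)$, then
\[
\sum_i\frac{h_i^2}{g_j(\sigma_i^2)}\le\frac{2^j}h\sum_ih_i^2+\frac{4^j}{\bar V_j}V(2^j)\le2\cdot4^j .
\]
Since $\sum_ih_i=2^j$, Cauchy--Schwarz gives $\sum_ig_j(\sigma_i^2)\ge1/2$.

Cut the sorted list into consecutive blocks of $2B$ samples, discarding the remainder, and split each block into a first and a second batch of size $B$. Let $y_q:=\sigma^2_{2Bq}$ be the largest variance in block $q$. Define the \emph{mass} of block $q$ at scale $j$ by $\mu_{qj}:=Bg_j(y_q)\le\eta2^{-j}$. Put
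\[
c:=\frac1{10}\Bigl(1+\frac2{2^\varepsilon-1}\Bigr)^{-1}\le\frac1{30},
\]
and require $\eta_0\le c$. As $g_j$ is nonincreasing and at most $h$, we have $\sum_ig_j(\sigma_i^2)\le2Bh+2\sum_q\mu_{qj}$. Hence
\[
\sum_q\mu_{qj}\ge\frac14-\eta\ge\frac15\qquad(0\le j\le L).
\]

\paragraph{Step 4: assigning disjoint batches to the scales.}
Call block $q$ \emph{falling} at scale $j$ if $g_j^-(y_q)\le g_j^+$, and \emph{rising} otherwise. By \eqref{eq:geometric},
\begin{equation}
\label{eq:leak}
\mu_{qj}\le2^{-\varepsilon|j-l|}\mu_{ql}\qquad
\text{if $q$ is falling at $l$ and $j>l$, or rising at $l$ and $j<l$.}
\end{equation}
Call scale $j$ falling if its falling blocks have mass at least $1/10$. Otherwise call it rising; its rising blocks then have mass at least $1/10$.

Treat the falling scales in increasing order. For each such $j$, select a set $Q_j$ of blocks that are falling at $j$ and were not selected for an earlier falling scale, with
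\begin{equation}
\label{eq:select}
c\le\sum_{q\in Q_j}\mu_{qj}\le2c .
\end{equation}
This is possible. By \eqref{eq:leak} and \eqref{eq:select} at the earlier scales, the blocks already selected have mass at most $2c/(2^\varepsilon-1)$ at scale $j$. So falling blocks of total mass at least $c$ remain, and each has mass at most $\eta\le c$.

Treat the rising scales separately in the same way, in decreasing order and with rising blocks. Falling scales use the first batch of each selected block, and rising scales use the second. All batches used are then disjoint.

\paragraph{Step 5: the resulting schedule.}
Run the scales in the order $j=0,\dots,L$. At scale $j$, give the batch from block $q\in Q_j$ the learning rate $2^j\mu_{qj}\le\eta$. By \eqref{eq:select}, scale $j$ lasts between $c2^j$ and $2c2^j$. Thus $T\asymp2^L$, and $S(t_k)\lesssim2^{-js}$ during scale $j$.

The definition of $g_j$ gives $4^jg_j(y)(y+2^{-js})\le2\bar V_j$. Hence
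\[
\sum_{q\in Q_j}\frac{(2^j\mu_{qj})^2}B\,(y_q+2^{-js})\le2\bar V_j\sum_{q\in Q_j}\mu_{qj}\le4c\bar V_j .
\]
Summing over $j$ gives $\cC\lesssim2^{-sL}+2^{-\gamma L}\sum_{j=0}^LV(2^j)$. This proves part~(II). \qed

\section{Proof of Theorem~\ref{thm:order}}
\label{app:order}

\begin{proof}
(i) The cost $\cC_0$ is unchanged when the steps are permuted. Apply Lemma~\ref{lem:reduce}.

(ii) Take any order and any learning rates, and let $\eta(t):=\eta_k$ on $(t_{k-1},t_k]$. Then $\sum_k\eta_k^2S(t_k)\asymp\int_0^T\eta(t)S(t)\dd t$. Now sort the rates increasingly and the batches from noisiest to cleanest. The horizon is unchanged. By the rearrangement inequality, $\sum_k\eta_k^2\bar\sigma_k^2$ does not increase. The function $\eta(\cdot)$ is replaced by its increasing rearrangement, so its integral against the decreasing function $S$ does not increase either. Since the batch sizes are equal, $\cC$ grows by at most a constant factor. Apply Lemma~\ref{lem:reduce}.

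(iii) Choose $L$ with $\eta n_0/2<2^L\le\eta n_0$. Equal weights on the clean samples, or on the noisy ones, give
\[
V(t)\le\min\{t^{2-s}/n_0,\ 2t^2/n_0^2\}\qquad(1\le t\le2^L).
\]
Splitting the dyadic sum at $t=n_0^{1/s}$ gives $\sum_jV(2^j)\lesssim n_0^{2/s-2}$. The schedule of Theorem~\ref{thm:rate}(II) uses singleton batches, and unused samples can be added with learning rate zero. By~(ii),
\[
\cR_\downarrow^\star=O\bigl(n_0^{-s}+n_0^{-\gamma-2+2/s}\bigr).
\]
Now take the order $\uparrow$ with any learning rates. There are three cases.
\begin{itemize}[nosep]
\item If $T\le2$, then $\cC\gtrsim1$.
\item If $T>2$ and the rates of the noisy samples sum to at least $T/2$, then Cauchy--Schwarz gives $\cC\ge K(T)T^2/(4n_0^2)\gtrsim n_0^{-2}$.
\item Otherwise the rates of the clean samples sum to more than $T/2>1$. Then $T\le2\eta n_0$, and the first unit of time is covered by at most $n_0$ steps, each with $t_k\le2$. Cauchy--Schwarz gives $\cC\gtrsim K(T)/n_0\gtrsim n_0^{-\gamma-1}$.
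\end{itemize}
As $\gamma>1$, we conclude that $\cR_\uparrow^\star\gtrsim n_0^{-\gamma-1}$. Dividing the two bounds gives the claim. The exponent is positive because $s>\gamma+1>2$.
\end{proof}

\end{document}
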